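# Scheduling Chains on a Single Machine: A Cube-Root Threshold for Approximating Periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multifunction radar repeats each task at a prescribed period and pays for every departure from it. Baptiste and Sadykov formulated this as the scheduling of chains on one machine, and developed time indexed lower bounds for judging heuristics. We ask how accurate any efficient bound or heuristic can be.

Let $L$ be the longest period and fix $\varepsilon>0$. For unit processing times, load one and unary data, we prove that it is NP-hard to distinguish task systems with a perfectly periodic schedule from those in which every schedule has jitter above $L^{1/3-\varepsilon}$. In the finite horizon problem with job-dependent weights, the optimal mean deviation is NP-hard to approximate within an additive error $L^{1/3-\varepsilon}$, or within a factor equal to any fixed power of $L$.

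The exponent $1/3$ is best possible for long chains of load $\rho\le1$. With processing times at most $p$, every job of period $l_i$ can be given jitter $O(\min\{p+p^{2/3}l_i^{1/3},\,p(1-\rho)^{-1/2}\})$. This bound uses the recent solution of the Komlós problem. Over a finite horizon, the construction takes time polynomial in the unary input size in the real-RAM model.

*Key words:* Scheduling, Periodic maintenance, Jitter, Hardness of approximation

## 1. Regularity of radar schedules

Search, tracking and communication tasks compete for the single antenna of an airborne radar. Each would like to use it at perfectly regular intervals. These wishes usually conflict, even when there is enough time for all the work.

Schedules are computed by fast heuristics. To evaluate them, Baptiste and Sadykov [1] proposed three formulations, called (TI), (TIA) and (MP). On their random instances, large gaps remained between lower and upper bounds. One may hope to close such gaps with a better formulation or a better heuristic. We determine how far this is possible in the worst case, for long chains on a machine that is not overloaded.

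### Formal definition of the problem

A *task system* is a set $N=\{1,\dots,n\}$ of jobs with positive integer processing times $p_i$ and periods $l_i$. We write
$$p=\max_i p_i,\qquad L=\max_i l_i,\qquad \rho=\sum_{i\in N}p_i/l_i,$$
and call $\rho$ the *load*. Operations start at integer times, are not interrupted, and do not overlap. The $j$-th operation of job $i$ starts at $S_{ij}$. Its *deviation* is $|S_{ij}-S_{i,j-1}-l_i|$.

In the *frame problem* of [1], job $i$ has operations $0,1,\dots,n(i)$, which run in this order within $[0,h]$. The times $S_{i0}$ are given. The objective is to minimize
$$F(S)=\sum_{i\in N}\sum_{j=1}^{n(i)}\delta_i(S_{ij}-S_{i,j-1}),\qquad \delta_i(x)=\max\{\alpha_i(l_i-x),\beta_i(x-l_i)\}.$$
Put $c_i=\max\{\alpha_i,\beta_i\}$ and $W=\sum_i c_in(i)$. When $\alpha_i=\beta_i$, the ratio $F/W$ is the weighted mean deviation. Let $h_0=\max_i(S_{i0}+p_i)$. We call an instance *regular* if $\rho\le1$, the fixed operations are disjoint, and $n(i)l_i\le h-h_0$ for all $i$.

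### Cyclic and perpetual variants

A *perpetual* schedule has operations $j=0,1,2,\dots$ for every job, with free initial times. The *jitter* of a job is the supremum of its deviations, and the jitter of a schedule is the largest jitter of a job. A schedule with jitter zero is *perfect*. A *cyclic* schedule repeats with some period $h$ and contains every job.

Finding a perfect schedule is the Periodic Maintenance Problem [18], which is NP-hard [2]. Brakerski and Patt-Shamir [5] trade jitter against longer periods. Kempe, Schulman and Tamuz [13] and Frisch et al. [9] bound the ratio of the longest to the shortest gap of a job. Corominas et al. [7] study squared deviations under the name *response time variability*. If only lateness counts, very small errors are possible: Fetik [8] obtains gaps of at most $l_i+O(\log^3L)$ for unit jobs with $\rho\le1$ and periods within a factor of two.

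*Complexity:* For unit jobs of load one, Kleinberg and Mishra [14] proved that deciding whether a perfect schedule exists is NP-complete. Kobayashi, Lin and Swernofsky [15] proved this for unary data. Their theorem is the closest earlier result and is our starting point. It separates jitter zero from positive jitter.

We amplify this separation to zero against $L^{1/3-\varepsilon}$, and obtain the same gap for $F/W$ (Theorem 1). Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time lower bound is always within $L^{1/3-\varepsilon}W$ of the optimum. Conversely, for unit jobs the condition $\rho\le1$ alone guarantees jitter $O(L^{1/3})$ (Theorem 2). The promise that a perfect schedule exists therefore does not improve the achievable exponent. Charikar, Newman and Nikolov [6] proved an analogous statement for the discrepancy of set systems.

The reduction places about $L^{2/3}$ dilated copies of a small instance inside a perfect schedule. If the small instance has no perfect schedule, each copy makes the workload oscillate at its own frequency. The dilations are chosen so that these oscillations cannot cancel. Either the copies change their periods by about $L^{1/3}$, or the remaining jobs absorb a fluctuation of about $\sqrt{L^{2/3}}=L^{1/3}$.

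### Structure of the paper

Section 2 relates deviations to oscillations of the workload. Section 3 constructs frequencies that resist cancellation. Section 4 proves the hardness results, Section 5 gives the matching algorithm, and Section 6 concludes.

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\hat\varphi(\xi)=\int\varphi(t)e(-\xi t)\,dt$. The letter $C$ denotes absolute constants, and $c$ denotes positive constants that may depend on $\varepsilon$.

## 2. Deviations and oscillations of the workload

In Sections 2–4 all processing times equal one. Consider a cyclic schedule of period $h$ with $m_i$ operations of job $i$ per period, indexed by $j\in\mathbb Z$. Set
$$d_i=\frac1h\sum_{j=1}^{m_i}|S_{ij}-S_{i,j-1}-l_i|.$$
Let $\Phi_i$ be the piecewise linear function with $\Phi_i(S_{ij})=j$. The *phase* of job $i$ is $\theta_i(t)=\Phi_i(t)-t/l_i$. Over a gap of length $x$, it changes monotonically by $1-x/l_i$. Writing $\langle\cdot\rangle$ for the mean over a period, we get
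$$\langle|\theta_i'|\rangle=d_i/l_i,\qquad |m_i/h-1/l_i|\le d_i/l_i.\tag{1}$$

Theorem 1 of [1] expresses the penalty through the number of operations in a sliding window of length $l_i$. The next lemma carries one direction of that identity over to arbitrary smooth windows.

**Lemma 1.** *For every Schwartz function $\varphi$,*
$$\Big\langle\Big|\sum_{j\in\mathbb Z}\varphi(t-S_{ij})-\frac1{l_i}\sum_{q\in\mathbb Z}\hat\varphi(q/l_i)\,e(q\Phi_i(t))\Big|\Big\rangle\le\frac{d_i}{l_i}\int|u\varphi'(u)|\,du.$$

*Proof.* We drop the index $i$. By Poisson summation, the second term equals $\sum_j\varphi(l(\Phi(t)-j))$. By periodicity, $h$ times the left side is at most
$$\sum_{j=1}^m\int_{\mathbb R}\big|\varphi(t-S_j)-\varphi(l(\Phi(t)-j))\big|\,dt.$$
Write $\varphi(x)=\int\varphi'(u)\mathbf 1[u<x]\,du$. For fixed $u$, the conditions $u<t-S_j$ and $u<l(\Phi(t)-j)$ differ on a set of times $t$ of measure
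$$|\Phi^{-1}(j+u/l)-S_j-u|\le\Big|\int_0^{u/l}|(\Phi^{-1})'(j+y)-l|\,dy\Big|.$$
For almost every $y$, the integrands for $j=1,\dots,m$ sum to $hd$. The measures therefore sum to at most $hd|u|/l$. Integrating against $|\varphi'(u)|$ proves the lemma. □

Let $a_1,\dots,a_s$ be positive integers with $\sum_b1/a_b=1$ and $a=\max_ba_b\ge2$. Note that $s\le a$. An *exact cover* is a partition of $\mathbb Z$ into residue classes with these moduli. Put $H=2a^2$, and let $\mathcal V$ be the set of non-integer rationals in $(0,H)$ with denominator at most $a$. Then $|\mathcal V|\le2a^4$. For $\theta\in\mathbb R^s$, define
$$Z_\nu(\theta)=\sum_{b:\ \nu a_b\in\mathbb Z}\frac{e(\nu a_b\theta_b)}{a_b}.$$

**Lemma 2.** *If there is no exact cover, then $\sum_{\nu\in\mathcal V}|Z_\nu(\theta)|\ge1/4$ for every $\theta\in\mathbb R^s$.*

*Proof.* Consider the real progressions $a_b(\mathbb Z-\theta_b)$. Each lies in one class modulo 1, so some set $y+\mathbb Z$ has distance at least $1/(2s)$ from all of them. The integers $m$ for which $(y+m-1,y+m]$ meets progression $b$ form a residue class modulo $a_b$. These classes are not an exact cover. Hence, for some $x\in y+\mathbb Z$, the number of points in $(x-1,x]$, counted with multiplicity, is not one.

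Let $\psi(u)=u-\lfloor u\rfloor-1/2$ and $\Psi(t)=\sum_b\psi(t/a_b+\theta_b)$. That number of points equals $1-\Psi(x)+\Psi(x-1)$. Thus $|\Psi(x)-\Psi(x-1)|\ge1$.

We have $\psi(u)=-\sum_{q\ge1}\sin(2\pi qu)/(\pi q)$ for $u\notin\mathbb Z$. By summation by parts, the terms with $q>Q$ contribute at most $1/(2\pi Q\operatorname{dist}(u,\mathbb Z))$ in absolute value. Truncate the series for index $b$ at $Q=Ha_b$. At $x$ and at $x-1$, the distance is at least $1/(2sa_b)$. The total error is therefore at most $2s^2/(\pi H)<1/2$.

The truncated function is
$$-\sum_{0<\nu\le H}\frac{\operatorname{Im}\big(Z_\nu(\theta)e(\nu t)\big)}{\pi\nu}.$$
In the difference between $t=x$ and $t=x-1$, integer frequencies cancel. Each other frequency contributes at most $2|Z_\nu(\theta)|$. The difference is at least $1/2$ in absolute value, which proves the claim. □

## 3. Frequencies that resist cancellation

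A V-shaped penalty controls only first moments. A sum of $K$ unit oscillations with separated frequencies has $L^2$ norm of order $\sqrt K$, but its $L^1$ norm can be of order $\log K$. The frequencies must therefore be selected with care.

We use Bourgain's theorem [4]. For each $q>2$ there is $C_q$ such that, among any $B$ orthogonal functions bounded by one on a probability space, at least $B^{2/q}$ of them satisfy $\|\sum z_mf_m\|_q\le C_q\|z\|_2$ for all coefficients $z$. We apply it at constant size and take a product over digits, which makes the selection deterministic. A set is *1-separated* if its elements differ pairwise by at least one.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. Given $X\ge1$ and a 1-separated set $\Xi\subset[0,X]$ of rationals, one can find, in time polynomial in $X$ and the input size, a subset $\Xi'$ with $|\Xi'|\ge cX^{-2\varepsilon}|\Xi|$ such that, for all complex $z$,*
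$$\int_0^1\Big|\sum_{\xi\in\Xi'}z_\xi e(\xi u)\Big|\,du\ge cX^{-\varepsilon}\|z\|_2.$$

*Proof.* Apply Bourgain's theorem to the characters of $\mathbb Z/B\mathbb Z$, with $2/q=1-\varepsilon$. By Hölder's inequality, we get $D\subset\{0,\dots,B-1\}$ with $|D|\ge B^{1-\varepsilon}$ and
$$\frac1B\sum_{r=0}^{B-1}\Big|\sum_{m\in D}z_me(mr/B)\Big|\ge\kappa_0\|z\|_2,$$
where $\kappa_0\in(0,1]$ is a rational independent of $B$. Fix $B\ge2$ with $\kappa_0\ge B^{-\varepsilon}$, and fix $D$. Both depend only on $\varepsilon$.

Let $D_k$ be the set of integers in $[0,B^k)$ whose $k$ digits in base $B$ lie in $D$. A trigonometric polynomial with frequencies in $D_k$ has the form $f(t)=\sum_{m\in D}e(mt)f_m(Bt)$, where $f_m$ has frequencies in $D_{k-1}$. Substituting $t=(r+u)/B$ gives
$$\|f\|_1\ge\kappa_0\int_0^1\Big(\sum_m|f_m(u)|^2\Big)^{1/2}du\ge\kappa_0\Big(\sum_m\|f_m\|_1^2\Big)^{1/2}.$$
By induction, $\|f\|_1\ge\kappa_0^k\|f\|_2$.

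Take the least $k$ with $B^k>X$, and put $g=\lceil20\kappa_0^{-k}\rceil$. Keep a fraction at least $1/g$ of $\Xi$ whose fractional parts lie in one interval $[v/g,(v+1)/g)$. Their integer parts are distinct. Each lies in $\sigma+D_k$ for exactly $|D_k|$ integers $\sigma\in(-B^k,B^k)$. Some $\sigma$ therefore captures a fraction at least $B^{-k\varepsilon}/2$ of them. These elements form $\Xi'$, which is found by enumeration.

Write $\xi=\sigma+v/g+m_\xi+y_\xi$, with distinct $m_\xi\in D_k$ and $0\le y_\xi<1/g$. Expanding $e(y_\xi u)$ in a power series and using Parseval's identity gives
$$\Big\|\sum_\xi z_\xi e(m_\xi u)(e(y_\xi u)-1)\Big\|_2\le(\exp(2\pi/g)-1)\|z\|_2\le\tfrac12\kappa_0^k\|z\|_2.$$
The required inequality follows with constant $\kappa_0^k/2\ge(BX)^{-\varepsilon}/2$. □

A scheduler may also change the phases over time. A dyadic argument of Rademacher–Menshov type bounds what this can gain.

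**Lemma 4.** *Let $\Xi'$ be finite and 1-separated, with $\int_0^1|\sum z_\xi e(\xi u)|\,du\ge\kappa\|z\|_2$ for all $z$. Let $A_\xi:[0,1]\to\mathbb C$ be absolutely continuous with $|A_\xi|\le1$, and put $V=\sum_\xi\int_0^1|A_\xi'|$. For every integer $m\ge0$,*
$$\int_0^1\Big|\sum_\xi A_\xi(u)e(\xi u)\Big|\,du\ge\kappa\|A(0)\|_2-2m\sqrt V-2^{-m}V.$$

*Proof.* Let $A^{(j)}_\xi(u)=A_\xi(2^{-j}\lfloor2^ju\rfloor)$. On each dyadic interval $I$ of length $2^{-j-1}$, the difference $A_\xi^{(j+1)}-A_\xi^{(j)}$ is a constant $z_{\xi I}$. We have $|z_{\xi I}|\le2$ and $\sum_{\xi,I}|z_{\xi I}|\le V$.

For 1-separated frequencies, the Montgomery–Vaughan inequality [17] states that $\int_I|\sum z_\xi e(\xi u)|^2du\le(|I|+1)\|z\|_2^2$. Summing over $I$, we see that passing from $A^{(j)}$ to $A^{(j+1)}$ changes the sum by at most $2\sqrt V$ in $L^2$, and hence in $L^1$. Finally, $A^{(0)}=A(0)$ on $[0,1)$, and $\sum_\xi\|A_\xi-A_\xi^{(m)}\|_1\le2^{-m}V$. □

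## 4. Hardness of approximation

A *pinwheel schedule* for $a_1,\dots,a_s$ runs task $b$ at least once in every $a_b$ consecutive slots. By [15], deciding whether one exists is NP-complete when $\sum_b1/a_b=1$ and the list is written in unary. A feasible list has a periodic schedule, and in such a schedule the density forces every gap of task $b$ to equal $a_b$. So the existence of an exact cover is NP-complete for unary lists. We reduce from this problem.

### 4.1. Construction of the instance

Fix a rational $\varepsilon\in(0,1/3)$ and put $\varepsilon_0=\varepsilon/12$. Let $r$ be an integer that is sufficiently large in terms of $\varepsilon$. Set
$$P=a^r,\qquad M\in\{P,P^2\},\qquad\lambda=MP^2,\qquad\eta=\frac1{24a^4},\qquad T=4\lambda P^2.$$
Let $\Pi$ be the set of integers in $[P,(1+\eta)P]$, so that $\eta P\le|\Pi|\le P$.

We first build a perfect schedule by repeated splitting, as in the tree schedules of [3].

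1. Split $\mathbb Z$ into its $M$ classes modulo $M$.
2. Split each class into $u$ classes modulo $Mu$, for some $u\in\Pi$. Use every $u\in\Pi$ at least once.
3. Split each resulting class into $v$ classes modulo $Muv$, for some $v\in\Pi$. Use every $v\in\Pi$ within each class of step 1.

This partitions $\mathbb Z$ into between $\lambda$ and $2\lambda$ classes. Their moduli form the set
$$\Lambda=\{Muv:u,v\in\Pi\}\subset[\lambda,(1+3\eta)\lambda].$$
An integer $x$ has $x^{o(1)}$ divisors, so $|\Lambda|\ge c\eta^2P^{2-\varepsilon_0}$.

The numbers $T/\mu$, $\mu\in\Lambda$, lie in $[0,4P^2]$ and differ pairwise by at least $TM/(2\lambda)^2=1$. Apply Lemma 3 to them with $\varepsilon_0$. It selects a set $\Lambda'\subset\Lambda$ whose size $K$ and $L^1$ constant $\kappa$ satisfy
$$c\eta^2P^{2-5\varepsilon_0}\le K\le P^2,\qquad\kappa\ge cP^{-2\varepsilon_0}.\tag{2}$$

For each $\mu\in\Lambda'$, mark one class of modulus $\mu$ and create $s$ *test jobs* $(\mu,b)$ with periods $a_b\mu$. For each unmarked class, create one *plain job* whose period is its modulus. This system has $\rho=1$ and $n\le L\le2a\lambda$, and it is built in polynomial time.

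If the list has an exact cover, we subdivide each marked class accordingly and obtain a perfect schedule.

### 4.2. Lower bound on the deviations

**Proposition 1.** *Suppose that the list has no exact cover. Delete any set of plain jobs, possibly empty, and let $\rho$ be the remaining load. In any cyclic schedule, let $d$ be the sum of $d_i$ over all jobs and $d'$ the sum over test jobs. Then*
$$d+Pd'+\lambda(1-\rho)\ge P^{1-\varepsilon}.$$

*Proof.* Fix a smooth function $\chi$ equal to one on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$. For $\nu\in\mathcal V$, define a window by
$$\hat\varphi(\xi)=\lambda\chi\big(a^2(\lambda\xi-\nu)\big),\qquad\text{so that}\qquad\varphi(t)=a^{-2}e(\nu t/\lambda)\,\hat\chi\big(-t/(a^2\lambda)\big).$$
Since $\nu\le2a^2$, we have
$$\|\varphi\|_1\le C\lambda,\qquad\int|t\varphi'(t)|\,dt\le Ca^4\lambda.\tag{3}$$
Also, $\hat\varphi$ vanishes on $\mathbb Z$, because $1/a\le\nu\le H\le\lambda-1$.

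*The window selects one frequency from each copy.* Consider a job of period $l=a'\mu$, where $a'=a_b$ for a test job and $a'=1$ for a plain job. For $q\in\mathbb Z$, put $x=q/a'$. Then $|\lambda q/l-x|\le3\eta|x|$. There are three cases.

- If $x=\nu$, this error is at most $1/(4a^2)$, so $\hat\varphi(q/l)=\lambda$.
- If $x\ne\nu$ and $|x|\le2H$, then $|x-\nu|\ge1/a^2$ and the error is at most $1/(2a^2)$. So $\hat\varphi(q/l)=0$.
- If $|x|>2H$, then $|\lambda q/l|\ge H+1$, and again $\hat\varphi(q/l)=0$.

As $\nu$ is not an integer, plain jobs contribute nothing. Summed over all jobs, the Fourier series of Lemma 1 give the $h$-periodic function
$$G_\nu(t)=\sum_{\mu\in\Lambda'}A_{\mu\nu}(t)e(\nu t/\mu),\qquad A_{\mu\nu}(t)=\frac\lambda\mu Z_\nu\big(\theta_{(\mu,1)}(t),\dots,\theta_{(\mu,s)}(t)\big).$$

*Upper bound on $G_\nu$.* By Poisson summation, $\sum_{x\in\mathbb Z}\varphi(t-x)=0$. Every slot is idle or holds exactly one operation. Hence
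$$\sum_{i,j}\varphi(t-S_{ij})=-\sum_{x\text{ idle}}\varphi(t-x).$$
By (1), the fraction of idle slots is at most $1-\rho+d/\lambda$. Lemma 1 and (3) now give
$$\langle|G_\nu|\rangle\le Ca^4\big(d+\lambda(1-\rho)\big).\tag{4}$$

*Lower bound on $G_\nu$.* We have $|A_{\mu\nu}|\le1$ and $|A_{\mu\nu}'|\le2\pi\nu\sum_b|\theta'_{(\mu,b)}|$. For each $\tau$, apply Lemma 4 to $u\mapsto G_\nu(\tau+Tu/\nu)$. Its frequencies are the selected numbers $T/\mu$. By (1), the total variation $V$ of its amplitudes, averaged over $\tau\in[0,h]$, is at most
$$\frac T\nu\cdot2\pi\nu\cdot\frac{d'}\lambda=8\pi P^2d'.$$
Take $m=\lceil2\log_2P\rceil$ and average over $\tau$. By the Cauchy–Schwarz inequality and the concavity of the square root,
$$\langle|G_\nu|\rangle\ge\frac\kappa{\sqrt K}\sum_{\mu\in\Lambda'}\langle|A_{\mu\nu}|\rangle-CP\sqrt{d'}\log P-Cd'.\tag{5}$$

By Lemma 2, $\sum_\nu|A_{\mu\nu}(t)|\ge1/8$ for all $\mu$ and $t$. Sum (4) and (5) over $\mathcal V$, and use $d'\le d$:
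$$\kappa\sqrt K\le Ca^8\big(d+\lambda(1-\rho)+P\sqrt{d'}\log P\big).$$
By (2), the left side is at least $ca^{-4}P^{1-5\varepsilon_0}$. If the proposition failed, the bracket would be at most $2P^{1-6\varepsilon_0}\log P$. We would then have
$$c\le P^{12/r-\varepsilon_0}\log P.$$
Since $P\ge2^r$, this is false when $r$ is large enough in terms of $\varepsilon$. □

### 4.3. The gap problems

**Theorem 1.** *Fix $\varepsilon\in(0,1/3)$ and an integer $k\ge1$. With unit processing times and all data in unary, it is NP-hard to distinguish:*

*(a) task systems of load one with a perfect schedule, from those in which every perpetual schedule has jitter greater than $L^{1/3-\varepsilon}$;*

*(b) task systems of load $\rho<1$ with a perfect schedule, from those in which every perpetual schedule has jitter greater than $(1-\rho)^{-1/2+\varepsilon}$, where $\rho$ depends on the input;*

*(c) regular frame instances with $\mathrm{OPT}\le L^{-k}W$, from those with $\mathrm{OPT}\ge L^{1/3-\varepsilon}W$, even if $h_0\le L$, all $n(i)\ge L$, and the weights $\alpha_i=\beta_i$ take two values;*

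*(d) task systems of load one with a perfect schedule, from those in which every cyclic schedule has unweighted mean squared deviation at least $L^{1/2-\varepsilon}$.*

*Proof.* We may assume that $\varepsilon$ is rational. Choose $r$ so large that $P^{\varepsilon/2}\ge24a$. In (a)–(c), take $M=P$. Then $L\le2aP^3$, so $P^{1-\varepsilon}\ge12L^{1/3-\varepsilon}$. The test jobs have total load at most $K/\lambda\le1/P$.

(a) Suppose that there is no exact cover, and take a perpetual schedule with jitter $J$. We may assume $J\le\lambda/2$. Repeat its part in $[0,h)$ cyclically. The closing gap of each job is bounded independently of $h$. As $h\to\infty$, we therefore have
$$d_i\le Jm_i/h+o(1),\qquad m_i/h\le2/l_i+o(1).$$
Since $\sum_im_i\le h$, this gives $d+Pd'\le3J+o(1)$. Proposition 1 yields $J\ge P^{1-\varepsilon}/3>L^{1/3-\varepsilon}$.

(b) Delete $\lfloor P^{1-\varepsilon}/2\rfloor$ plain jobs. A perfect schedule remains perfect, and
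$$P^{-2-\varepsilon}/8\le1-\rho\le P^{-2-\varepsilon}/2.$$
If there is no exact cover, the argument of (a) gives $J\ge P^{1-\varepsilon}/6$. This exceeds $3P^{1-3\varepsilon/2}\ge(1-\rho)^{-1/2+\varepsilon}$.

(c) Give weight $P$ to test jobs and weight 1 to plain jobs. Set
$$S_{i0}=i-1,\qquad h=n+L^{k+2},\qquad n(i)=\lfloor L^{k+2}/l_i\rfloor.$$
The instance is regular, and $h_0=n\le L$. Moreover, $L\sum_ic_i\le L^{-k}W$ and $W\le h\sum_ic_i/l_i\le2h$.

If there is an exact cover, follow the perfect schedule from time $n$ on. Only the first gap of each job can deviate, and by at most $L$. Thus $\mathrm{OPT}\le L^{-k}W$.

Otherwise, repeat any feasible schedule with period $h$. Since $|h-(n(i)+1)l_i|\le L$, the closing gap of job $i$ deviates by at most $L$ plus the sum of its other deviations. By Proposition 1,
$$2F+W\ge h\sum_ic_id_i\ge\frac h2(d+Pd')\ge\frac W4P^{1-\varepsilon}\ge3L^{1/3-\varepsilon}W.$$
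Hence $F\ge L^{1/3-\varepsilon}W$.

(d) Take $M=P^2$, so that $L\le2aP^4$, and suppose that there is no exact cover. Let $Q$ be the sum of squared deviations in one period, divided by $h$. It is at most the mean squared deviation. By Cauchy–Schwarz and (1),
$$d^2\le Q,\qquad d'^2\le Q(K+d')/\lambda.$$
If $d'\ge P^2$, then $Q\ge d^2\ge P^4$. Otherwise $d+Pd'\le3\sqrt Q$, and Proposition 1 applies. In both cases $Q\ge P^{2-2\varepsilon}/9\ge L^{1/2-\varepsilon}$. □

**Corollary 1.** *Suppose that $\mathsf P\ne\mathsf{NP}$, and fix $\varepsilon$ and $k$. On regular frame instances with unit processing times and unary data, no polynomial-time algorithm has approximation ratio $L^k$. No polynomial-time lower bound is always within $L^{1/3-\varepsilon}W$ of the optimum.*

*Proof.* Either would decide the problem of Theorem 1(c), taken with $\varepsilon/2$ in place of $\varepsilon$. □

The second statement covers the linear relaxations of (TI), (TIA) and (MP), and every strengthening of them that is solvable in polynomial time.

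## 5. A matching algorithm

Processing times are now arbitrary.

**Theorem 2.** *Every task system with $\rho\le1$ has a perpetual schedule in which each job $i$ has jitter at most*
$$J_i=C\min\Big\{p+p^{2/3}l_i^{1/3},\ \frac p{\sqrt{1-\rho}}\Big\}.$$
*The second term is infinite when $\rho=1$. For every regular frame instance, a feasible schedule with*
$$F\le\sum_{i\in N}c_i\big(n(i)J_i+h_0+CL\big)$$
*can be computed in time polynomial in $n$, $h$ and $L$ in the unit-cost real-RAM model.*

On the class of instances in Theorem 1(c), this gives $F\le CL^{1/3}W$. So the exponents in parts (a), (b) and (c) of Theorem 1 cannot be increased.

We give each operation a target time that drifts slowly along its chain, and choose the drifts so that the targets spread the work evenly. Random phases appear in [13], and varying phases in [8]. Here the phases are fixed one scale at a time.

### 5.1. Balancing smooth functions

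We use the Komlós theorem, proved by Guo, Fang and Lu [10] (see also [12]): vectors of Euclidean norm at most one can be signed so that their sum has maximum norm at most $C$. Such signs can be found in polynomial time in the unit-cost real-RAM model [11].

The bitwise rounding of Lovász, Spencer and Vesztergombi [16] gives the following form. *Given finitely many finitely valued random vectors with mean zero and Euclidean norm at most one, one can choose a value of each so that the sum has maximum norm at most $C$.*

Indeed, first approximate the probabilities by multiples of $2^{-m}$, moving the total mean by at most one. A logarithmic $m$ suffices. For each random vector, pair the values whose probabilities are odd multiples of $2^{-m}$. In every pair, move mass $2^{-m}$ in the direction given by one Komlós signing of all the pair differences. This removes the last bit and changes the total mean by at most $C2^{-m}$. Repeat for $m-1,\dots,1$.

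**Lemma 5.** *Let $w,R\ge1$. Consider finitely many finitely valued random functions $g:\mathbb Z\to\mathbb R$ with mean zero. Suppose that each vanishes outside its own fixed union of $2R$ intervals of length $5w$, and satisfies*
$$|g(t)|\le1,\qquad|g(t-1)-2g(t)+g(t+1)|\le w^{-2}.$$
*Then one can choose a value of each so that their sum $E$ satisfies*
$$|E(t)|\le C\sqrt R,\qquad|E(t+1)-E(t)|\le C\sqrt R/w.$$

*Proof.* Rounding $w$ down to a power of two affects only constants. Represent $g$ by the vector consisting of its values on $w\mathbb Z$ and the numbers
$$(w/x)^{5/4}\big(g(t-x)-2g(t)+g(t+x)\big),$$
where $x=1,2,4,\dots,w/2$ and $t$ is an odd multiple of $x$. At scale $x$ there are at most $CRw/x$ nonzero entries, each at most $(x/w)^{3/4}$ in absolute value. The squared norm is thus at most $CR(1+\sum_x(x/w)^{1/2})\le CR$.

Choose the values so that all coordinates of $E$ are at most $C\sqrt R$ in absolute value. The mean slope of $E$ between consecutive multiples of $w$ is then at most $C\sqrt R/w$. Passing from a dyadic interval of length $2x$ to either half changes the mean slope by at most $C(\sqrt R/w)(x/w)^{1/4}$. These changes sum geometrically, and both bounds follow. □

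### 5.2. Computation of target times

Multiply all times by $32L$. At the end we divide by the same factor and round the starting times down. This preserves feasibility and changes each gap by less than one. From now on, $p$, $l_i$, $L$, $h$ and $h_0$ denote the scaled values.

Put $\gamma=1-\rho$. Let $k^*$ be the least integer with $C_02^{-2k^*/3}\le\gamma$, where $C_0>1$ is a constant chosen below. If $\gamma=0$, put $k^*=\infty$. For $0\le k\le\log_2(L/p)$, define
$$\sigma_k=\begin{cases}2^{k/3},&k\le k^*,\\2^{(2k^*-k)/3},&k>k^*,\end{cases}\qquad R_k=\lceil64\cdot2^k/\sigma_k\rceil.$$
The scaling ensures that $p\sigma_k\ge32$. Also set
$$\omega(x)=p+p\min\{x/p,\,L/p,\,2^{k^*}\}^{1/3}.$$
By the minimality of $k^*$, we have $\gamma\le C2^{-2k^*/3}$. It therefore suffices to obtain jitter $C\omega(l_i)$.

A job with $l_i\ge p$ has *levels* $k=0,\dots,k_i$, where $k_i=\lfloor\log_2(l_i/p)\rfloor$. Level $k$ has width $w_{ik}=2^kp$ for $k<k_i$, and the top level has width $l_i$. A job with $l_i<p$ has no levels.

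For each job and each of its levels, take independent *seeds* $s_b$, $b\in\mathbb Z$, uniform modulo $2w_{ik}$. Let $D_b\in[0,2w_{ik})$ represent $s_{b+1}-s_b$. For $j=bR_k+v$ with $0\le v<R_k$, put
$$z=\big(s_b+\lfloor vD_b/R_k\rfloor\big)\bmod2w_{ik},\qquad Y_{ik}(j)=\min\{z,\,2w_{ik}-1-z\}.$$
Since $s_b$ and $D_b$ are independent, $Y_{ik}(j)$ is uniform on $\{0,\dots,w_{ik}-1\}$. For all values of the seeds,
$$|Y_{ik}(j)-Y_{ik}(j-1)|\le2w_{ik}/R_k+1\le p\sigma_k/10.\tag{6}$$
Summed over the levels of job $i$, these bounds give at most $l_i/2$, and also at most $C\omega(l_i)$.

The *target* of operation $(i,j)$ is
$$x_{ij}=jl_i+\sum_kY_{ik}(j)\in[jl_i,(j+2)l_i].$$
We consider the operations with $-5L\le jl_i\le h+4L$. For the analysis, we add to each target an independent *blur* $B_{ij}$. If $l_i\ge p$, it is the sum of two independent uniform variables on $\{0,\dots,p-1\}$. Otherwise it is uniform on $\{0,\dots,l_i-1\}$. Define
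$$\bar U(t)=\sum_{i,j}p_i\Pr[x_{ij}+B_{ij}\le t\mid\text{the seeds fixed so far}].$$
Initially, the law of $x_{ij}+B_{ij}-jl_i$ does not depend on $j$ and is uniform modulo $l_i$. Hence $\bar U(t)-\bar U(t-1)=\rho$ for $0\le t\le h+4L$.

We fix the seeds from the highest level down. Each level has two stages, one for even $b$ and one for odd $b$, and each stage treats all jobs together. An operation depends on at most one seed of a stage. The change in $\bar U$ is therefore a sum of mean-zero functions, each depending on one seed.

We check that Lemma 5 applies at level $k$, with $w=2^kp$.

- A seed affects at most $2R_k$ operations. Each contributes $p_i$ times a difference of two distribution functions.
- Both distributions are supported in $[y_j,y_j+5w]$, where $y_j=jl_i+\sum_{k'>k}Y_{ik'}(j)$ is already fixed. By (6), $y_j-y_{j-1}\ge l_i/2\ge w/2$, so these intervals have bounded overlap.
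- Both distributions have two independent uniform summands of width at least $w/4$, taken from the lower levels or the blur. Their distribution functions thus have second differences at most $16/w^2$ in absolute value.

After division by $Cp$, the hypotheses hold. We can therefore fix level $k$ so that the resulting change $E_k$ in $\bar U$ satisfies
$$|E_k(t)|\le Cp\sqrt{2^k/\sigma_k},\qquad|E_k(t+1)-E_k(t)|\le C/\sqrt{2^k\sigma_k}.\tag{7}$$
These constants do not depend on $C_0$.

The slopes of the levels $k>k^*$ sum to at most $C2^{-2k^*/3}$. We choose $C_0$ so that this is at most $\gamma$. Over an interval of length $x$, the remaining levels change by at most
$$C\sum_{k\le\min\{k^*,\,\log_2(L/p)\}}\min\{p2^{k/3},\,x2^{-2k/3}\}\le C\omega(x).$$

All seeds are now fixed. Let $U(t)$ be the total processing time of the operations with target at most $t$. Since $\bar U(t)\le U(t)\le\bar U(t+2p)$, the estimates above give $U(t)=\bar U(t)+O(p)$ for $-1\le t\le h+2L$. Consequently, $X(t)=U(t)-t$ satisfies
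$$-2\gamma(t-u)-C\omega(t-u)\le X(t)-X(u)\le C\omega(t-u)\tag{8}$$
for $-1\le u\le t\le h+2L$.

### 5.3. From targets to a schedule

*Proof of Theorem 2.* Process the operations with targets in $[0,h+2L]$ in order of their targets. Start each as early as possible, but not before its target. The last operation with target $t$ ends at
$$\max_{0\le u\le t}\big(u+U(t)-U(u-1)\big)=t+1+Q(t),\qquad Q(t)=X(t)-\min_{-1\le u<t}X(u).$$
By (8), the operations sharing a target have total length $O(p)$. Thus
$$S_{ij}=x_{ij}+Q(x_{ij})+O(p).$$

Let $t<t'$ be consecutive targets of job $i$. By (6), $t'-t\le3l_i/2$ and $|t'-t-l_i|\le C\omega(l_i)$. It remains to bound $|Q(t')-Q(t)|$.

If $l_i>2^{k^*}p$, then (8) gives $|Q|\le C\omega(l_i)$ everywhere. Otherwise, $|Q(t')-Q(t)|$ is at most twice the oscillation of $X$ on $[t-1,t']$. By (8), this is at most $C(\omega(l_i)+\gamma l_i)$, and
$$\gamma l_i\le C2^{-2k^*/3}l_i\le Cp^{2/3}l_i^{1/3}\le C\omega(l_i).$$
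In both cases the deviation is at most $C\omega(l_i)$.

All operations with $0\le jl_i\le h$ are scheduled, and they satisfy $0\le S_{ij}-jl_i\le CL$. Each starting time thus has finitely many possible values. Letting $h\to\infty$, a diagonal argument gives a perpetual schedule.

For a regular frame instance, keep the operations $1\le j\le n(i)$ and delay them all by $h_0$. They now lie in $[h_0,h+CL]$. For each operation $o$, let $\tau_o$ be the total length of $o$ and all later operations. Replace its start $S_o$ by $\min\{S_o,h-\tau_o\}$.

The order is preserved and no operations overlap. Their total length is at most $\rho(h-h_0)$, so they all lie in $[h_0,h]$. The displacement $\max\{0,S_o+\tau_o-h\}$ is nondecreasing along the schedule and at most $CL$. It therefore adds at most $CL$ to the total deviation of each chain. The first gap of a chain deviates by at most $h_0+CL$, which proves the bound on $F$.

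There are polynomially many seeds, seed values and coordinates in Lemma 5. The conditional distributions are computed by convolution. The running time follows from [11]. □

## 6. Conclusions and perspectives

For long chains of unit jobs with load at most one, the cube root of the longest period is the threshold of efficient approximation. Deviation $O(L^{1/3})$ can always be achieved. Achieving $L^{1/3-\varepsilon}$ is NP-hard, even for task systems that have a perfect schedule. Unless $\mathsf P=\mathsf{NP}$, stronger polynomial-time formulations cannot improve this worst-case exponent, although they may help on particular radar instances.

Three questions remain open.

1. Theorem 1(c) uses two weights whose ratio is about $L^{1/3}$. What is the threshold for V-shaped penalties with equal weights?
2. Is the exponent $1/2$ in Theorem 1(d) tight? Theorem 2 bounds it only by $2/3$.
3. In Theorem 1(b), the load tends to one. Does a comparable hardness result hold at a fixed load below one?
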